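# Exact Minimax Rates for Plug-In Sensitivity Bounds on the Effects of Continuous-Valued Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the continuous marginal sensitivity model (CMSM), bounds on dose-response curves are computed by plugging a fitted outcome distribution into an optimization problem. Jesson et al. (2022) prove that the conditional bounds are consistent at a given point, provided the fitted distribution is. We determine how accurate such a plug-in can be. Suppose that the conditional distribution function is $s$-Hölder in the $D$ covariate and treatment coordinates, with no condition on the outcome density, and let $\Delta_n=(\log n/n)^{s/(2s+D)}$. We construct one fitted model whose conditional bounds have error $O(\Delta_n)$ and whose population dose-response bounds have error $O(\Delta_n/\log n)$, uniformly over doses and over a bounded range of confounding levels. Both rates are minimax optimal, including their logarithms, and neither requires knowledge of $s$ or of the propensity. The second is faster than the rate $(n\log n)^{-s/(2s+D)}$ familiar from non-smooth functional estimation. The same argument closes the logarithmic gap left by Lepski, Nemirovski and Spokoiny (1999) for the $L_1$ norm of a Hölder function.

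## 1 Introduction

Drug doses, prices and aerosol concentrations are continuous treatments whose effects must often be learned from observational data. Some confounders are then likely to be missing. A sensitivity analysis reports, at each dose, the range of average outcomes compatible with a stated amount of hidden confounding.

Jesson et al. [1] introduced the CMSM for this purpose. They fit a conditional outcome distribution, draw $m$ samples from it, and compute bounds on the conditional average potential outcome (CAPO). Averaging over the observed covariates gives bounds on the average potential outcome (APO). Their Theorem 1 states that the CAPO bounds converge in probability as $n,m\to\infty$, at an observed point and a fixed sensitivity parameter $\Lambda$. It assumes that the fitted model converges, and it gives no rate.

Later work obtained sharp bounds and debiased estimators, with fast rates under regularity conditions on the outcome density or on the nuisance estimates. These conditions can fail for zero-inflated, discrete or well-separated bimodal outcomes. The bounds are then not differentiable in the outcome distribution.

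We replace the consistency theorem by finite-sample, uniform and exactly optimal rates that cover these outcomes. The result holds both for the bounds of [1] and for the sharp CMSM bounds. The main new step is the upper bound for the APO. It estimates polynomials of degree about $\log n$ in a regression function by combining many bandwidths, under a limit on their total resolution.

## 2 Problem Setting

We observe $n$ independent copies of $(X,T,Y)$, with covariates $X\in[0,1]^d$, treatment $T\in[0,1]^p$ and outcome $Y\in[0,1]$. Here $d\ge1$, and $p=1$ in [1]. Write $U=(X,T)$, $u=(x,t)$ and $D=d+p$. Let $P_u$ be the law of $Y$ given $U=u$.

For laws $P,R$ on $[0,1]$, put
$$S_P(y)=P((y,1]),\qquad P\phi=\int\phi\,dP,\qquad W_1(P,R)=\int_0^1|S_P-S_R|\,dy .$$

Let $k=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s(L)$ consists of the functions whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$.

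**Definition 1.** The model $\mathcal M_s$ consists of the distributions such that

1. $U$ has a density between $f_0$ and $1/f_0$;
2. for every $y$, the function $u\mapsto S_{P_u}(y)$ belongs to $\mathcal H^s(L)$.

The density of $U$ may be arbitrarily rough, and $P_u$ may have atoms and gaps. We take $s\in[s_0,s_1]\subset(0,\infty)$ and $\Lambda\in[1,\Lambda_0]$, and write $\Gamma=\Lambda^2$ and $\Gamma_0=\Lambda_0^2$. Constants $C$ depend only on $d,p,f_0,L,s_0,s_1,\Lambda_0$, which the estimator may use.

## 3 Methods

### 3.1 Treatment Effect Bounds as Functionals

The CMSM confines the likelihood ratio between the law of the potential outcome $Y_t$ given $X=x$ and $P_{x,t}$ to $[\Lambda^{-1},\Lambda]$. With $\omega=1+(\Gamma-1)w$, the upper CAPO bound of [1] is the value at $P=P_{x,t}$ of
$$\overline\mu_\Lambda(P)=\sup_{1\le\omega\le\Gamma}\frac{\int y\,\omega\,dP}{\int\omega\,dP}.$$
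The sharp bound [3–6] also requires the likelihood ratio to integrate to one:
$$\overline\mu^\sharp_\Lambda(P)=\sup\Big\{\int y\lambda\,dP:\ \Lambda^{-1}\le\lambda\le\Lambda,\ \int\lambda\,dP=1\Big\}.$$
The two lower bounds use infima. Let $B_\Lambda$ be any of these four functionals. The CAPO bound is $B_\Lambda(P_u)$, and the APO bound is
$$\theta(t,\Lambda)=\mathbb E\,B_\Lambda(P_{X,t}).$$

Replacing $Y$ by $1-Y$ exchanges upper and lower bounds. It preserves $\mathcal M_s$, since Hölder balls are closed under bounded pointwise limits. We therefore give constructions and proofs for the upper bounds.

**Lemma 1.** *Let $B_\Lambda$ be either upper bound.*

1. *$|B_\Lambda(P)-B_{\Lambda'}(R)|\le\Gamma_0W_1(P,R)+2\Lambda_0|\Lambda-\Lambda'|$.*
2. *Given $R$ and $\Lambda$, there are explicit $\Gamma_0$-Lipschitz functions $H_y:\mathbb R\to\mathbb R$ and test functions $\phi_y$ such that, for every $P$,*
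$$\Big|B_\Lambda(P)-\int_0^1H_y(P\phi_y-R\phi_y)\,dy\Big|\le\Gamma_0^2\,\|S_P-S_R\|_\infty^2 .$$
*Each $\phi_y$ is a mixture of indicators $\mathbf 1\{\cdot>z\}$ with total mass at most one.*

The proof is in Appendix A. Near a pilot estimate, the problem thus reduces to estimating known Lipschitz functions of scalar regressions.

### 3.2 Optimal Plug-In Interval Estimator

A fitted model $\widehat Q$ assigns a law $\widehat Q_u$ to each $u$. Let $\widehat Q_u^m$ be the empirical law of $m$ Monte Carlo draws from it. The draws are made by applying the quantile function of $\widehat Q_u$ to $m$ independent uniform variables, shared by all $u$. Set
$$\Delta_n=(\log n/n)^{s/(2s+D)}.$$

**Theorem 1.** *There is a fitted model $\widehat Q$, computed without knowledge of $s$ or of the density of $U$, such that the following hold for every $s\in[s_0,s_1]$, every distribution in $\mathcal M_s$, all $n\ge3$ and $m\ge1$, and each of the four bounds.*

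*(a) The CAPO bounds satisfy*
$$\mathbb E\sup_{u,\Lambda}\big|B_\Lambda(\widehat Q^m_u)-B_\Lambda(P_u)\big|\le C\Big(\Delta_n+\frac1{\sqrt m}\Big).$$

*(b) The APO bounds satisfy*
$$\mathbb E\sup_{t,\Lambda}\Big|\frac1n\sum_{i=1}^nB_\Lambda(\widehat Q^m_{X_i,t})-\theta(t,\Lambda)\Big|\le C\Big(\frac{\Delta_n}{\log n}+\frac1{\sqrt m}\Big).$$

*(c) Both rates in $n$ are optimal. For fixed $s$, $t$ and $\Lambda>1$, there is $c>0$ such that, for all large $n$,*
$$\inf_{\widehat\theta}\sup_{\mathcal M_s}\mathbb E|\widehat\theta-\theta(t,\Lambda)|\ge\frac{c\,\Delta_n}{\log n},\qquad
\inf_{\widehat B}\sup_{\mathcal M_s}\mathbb E\sup_u|\widehat B(u)-B_\Lambda(P_u)|\ge c\,\Delta_n .$$
*The infima are over all estimators. These lower bounds persist when $U$ is known to be uniform and every $P_u$ has a strictly positive density on $[0,1]$.*

The proof is in Appendix D.

**Remark.** The exact rate for the APO bounds is
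$$n^{-s/(2s+D)}(\log n)^{-(s+D)/(2s+D)}.$$
The whole surface over $(t,\Lambda)$ costs no more than one of its values. By contrast, at $\Lambda=1$ with uniform $U$, the APO is $\mathbb E[Y\mid T=t]$, which has pointwise rate $n^{-s/(2s+p)}$. Any fixed amount of hidden confounding brings the covariate dimension into the exponent.

**Remark.** The estimator in [1] uses the mean of the fitted model in place of the mean of the draws. This changes the bound by at most the difference between the two means (Appendix A), so (a) and (b) also hold for that version.

### 3.3 Estimating Powers Across Resolutions

We will replace $H_y$ by a polynomial of degree $K\asymp\log n$. Its coefficients can be exponentially large in $K$, so we need estimates of powers $a^k$ with exponentially small bias. Using a very fine bandwidth in all $k$ factors would make the variance too large. We instead split each factor into resolution levels and keep only the products whose levels have a small sum.

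**Lemma 2.** *Let $K\ge1$, $J=8K$, $q\ge2$, $A\ge1$, $\beta\ge0$ and $a\in\mathbb R$. Let $(Z_{r,j})_{0\le j\le J}$, for $r=1,\dots,K$, be independent random vectors with*
$$|\mathbb EZ_{r,j}|\le2^{-j},\qquad\Big|a-\sum_{j=0}^J\mathbb EZ_{r,j}\Big|\le2^{-J-1},\qquad\|Z_{r,j}\|_q\le A2^{\beta j}.$$
*Put $M_0=1$ and*
$$M_k=\sum_{j_1+\dots+j_k\le J}\ \prod_{r=1}^kZ_{r,j_r}.\tag{1}$$
*Then, for $0\le k\le K$,*
$$|\mathbb EM_k-a^k|\le4^{-K},\qquad\|M_k\|_q\le(2^{9+8\beta}A)^K.$$

The proof is in Appendix B. The moments grow only as $e^{O(K)}$. When $K$ is a small multiple of $\log n$, averaging over covariates absorbs this factor. All the $M_k$ can be computed by successive convolutions in $O(K^3)$ arithmetic operations.

### 3.4 Correcting the APO Bounds

Fix a regular grid in $[0,1]^D$ of mesh $1/\lceil n^{1/\min(s_0,1)}\rceil$, and write $[\cdot]$ for coordinatewise rounding to it. Fix also a grid of $O(n)$ values of $\Lambda$ with mesh at most $1/n$. By Lemma 1, rounding changes the true bounds by at most $C/n$.

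Let $\mathcal B$ be the set of powers of two between $\frac12(\log n/n)^{1/(2s_0+D)}$ and $(\log n/n)^{1/(2s_1+D)}$. For $h\in\mathcal B$, define
$$\sigma(h)=\Big(\frac{\log n}{nh^D}\Big)^{1/2},\quad\varepsilon=C_0\sigma(h),\quad K=\lfloor c_0\log n\rfloor,\quad J=8K,\quad h_j=h\,2^{-j/s_0}.$$
The constants $C_0\ge1$ and $c_0\le1$ are chosen in Appendix C.

Split the sample into fold $0$, of size $\lfloor n/2\rfloor$, and folds $1,\dots,K$, of size $\lfloor n/(2K)\rfloor$ each. A *local fit* at $u$ with bandwidth $b$ is the value at $u$ of the least-squares polynomial of degree $\lfloor s_1\rfloor$, fitted to the points of one fold with $\|U_i-u\|_\infty\le b$. If that polynomial is not unique, use the fold average.

For each grid point $(u,\Lambda)$, proceed as follows.

1. **Pilot.** Let $\widetilde S(y)$ be the local fit to $\mathbf 1\{Y_i>y\}$ on fold $0$ with bandwidth $h$. Let $R=R^h_u$ have survival function $\sup_{z\ge y}\widetilde S(z)$, clipped to $[0,1]$. Take $H_y,\phi_y$ from Lemma 1.

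2. **Approximation.** The function $G_y(a)=\{H_y(\varepsilon a)-H_y(0)\}/(\Gamma_0\varepsilon)$ is 1-Lipschitz and vanishes at zero. Take its Jackson polynomial, which satisfies (Appendix B)
$$\sup_{|a|\le1}\Big|G_y(a)-\sum_{k=0}^Kc_{y,k}a^k\Big|\le\frac CK,\qquad\sum_{k=0}^K|c_{y,k}|\le C3^K.\tag{2}$$

3. **Powers.** Let $\widehat m_{r,j}$ be the local fit to $\phi_y(Y_i)$ on fold $r$ with bandwidth $h_j$. Put $\widehat m_{r,-1}=R\phi_y$ and $Z_{r,j}=(\widehat m_{r,j}-\widehat m_{r,j-1})/\varepsilon$. Form $M_{y,k}$ by (1).

4. **Assembly.** Set
$$\widehat B^h_\Lambda(u)=\int_0^1\Big\{H_y(0)+\Gamma_0\varepsilon\sum_{k=0}^Kc_{y,k}M_{y,k}\Big\}dy,\qquad
\widehat\theta^h(t,\Lambda)=\frac1n\sum_{i=1}^n\widehat B^h_\Lambda([X_i],t).$$

Let $E_h$ collect the pilots $R_u^h$ and the four arrays $\widehat\theta^h$. Let $E_*$ collect the true $P_u$ and $\theta$. Compare two such collections by
$$\operatorname{dist}\big((R,\theta),(R',\theta')\big)=\max_uW_1(R_u,R'_u)+(\log n)\max|\theta-\theta'|,$$
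where the maxima run over the grids and the four bounds. Call $h$ *admissible* if $h^s\le\sigma(h)$.

**Proposition 1.** *There is a constant $C_*$ such that, for all large $n$ and uniformly over $s$ and $\mathcal M_s$, with probability at least $1-n^{-2}$,*
$$\operatorname{dist}(E_h,E_*)\le C_*\sigma(h)\quad\text{for every admissible }h\in\mathcal B.$$

The proof is in Appendix C.

### 3.5 Fitting the Outcome Model

Following Lepski's method [17], let $\widehat h$ be the largest $h\in\mathcal B$ such that
$$\operatorname{dist}(E_h,E_{h'})\le2C_*\sigma(h')\quad\text{for all }h'\le h\text{ in }\mathcal B.$$

Consider the finite set of models $Q$ that assign to each grid point $u$ an equal-weight mixture of $n$ point masses in $\{0,1/n,\dots,1\}$. Extend them by $Q_u=Q_{[u]}$. Let $E(Q)$ collect the laws $Q_u$ and the plug-in values $n^{-1}\sum_iB_\Lambda(Q_{X_i,t})$ on the grids. Define
$$\widehat Q\in\arg\min_Q\operatorname{dist}\big(E(Q),E_{\widehat h}\big).\tag{3}$$

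**Remark.** Each point mass may be replaced by a Gaussian of standard deviation $1/n$, with draws clipped to $[0,1]$. This changes every bound by $O(1/n)$. The model can therefore be taken to be a Gaussian mixture, as in [1].

## 4 Related Works

**Sensitivity Analyses for Continuous Treatment Effects.** The bounds in [1] extend those of Kallus, Mao and Zhou [2]. Their description by an asymmetric estimating equation appears in Yadlowsky et al. [7]. Dorn and Guo [3] found the sharp bounds for binary treatments, and [4–6] treat continuous ones. Debiased estimators are developed in [4, 6, 8] and, for dose-dependent sensitivity parameters, by Dalal and Tchetgen Tchetgen [9]. Under their additional conditions, such estimators can converge faster than the rate in Theorem 1(b). Part (c) shows that no estimator does so over all of $\mathcal M_s$.

**Estimation of Non-Smooth Functionals.** Polynomial approximation for upper bounds and moment matching for lower bounds come from Lepski, Nemirovski and Spokoiny [10] and Cai and Low [11]. Our lower bound is an application of their method. For the $L_1$ norm of a univariate Hölder function, [10] proves the upper bound $(n\log n)^{-s/(2s+1)}$ and a lower bound that is smaller by a power of $\log n$. Han, Jiao and Mukherjee [12] show that this upper bound is the exact rate on Besov balls with finite integrability index. We know of no earlier determination of the exact rate on Hölder balls.

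**Tools.** The truncation in (1) is Smolyak's sparse-grid rule [13]. Related truncations of fixed order occur in higher-order influence function estimators [14]. What we add is its use at degree $K\asymp\log n$, with total cost $e^{O(K)}$. Fitting a model so that its plug-in functionals are optimal follows Bickel and Ritov [15] and Han, Jiao and Weissman [16]. The rate in Theorem 1(a) is the classical sup-norm regression rate [18]. It is included to show that correcting the APO does not damage the CAPO.

## 5 Comparisons

### 5.1 Estimators Based on a Learned Quantile

Quantile-based estimators of the sharp bound, such as that of [8], use the dual formula $\overline\mu^\sharp_\Lambda(P)=\min_z\Psi(P,z)$, where
$$\Psi(P,z)=z+\Lambda\int(y-z)_+\,dP-\Lambda^{-1}\int(z-y)_+\,dP .$$
They learn a minimizer $\widehat z(x)$ and then estimate the average of $\Psi$ at that function. Even an exact second stage does not reach the optimal rate.

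**Proposition 2.** *Fix $s$, $t$ and $\Lambda>1$, and let $U$ be uniform. There is $c>0$ such that every $\widehat z$ learned from $n$ observations satisfies*
$$\sup_{\mathcal M_s}\mathbb E\Big[\int\Psi(P_{x,t},\widehat z(x))\,dx-\theta(t,\Lambda)\Big]\ge c\,n^{-s/(2s+D)}.$$

### 5.2 The $L_1$ Norm of a Hölder Function

**Proposition 3.** *Observe $g(x)\,dx+n^{-1/2}dW(x)$ on $[0,1]^d$, where $W$ is Gaussian white noise, $g\in\mathcal H^s(L)$ and $|g|\le1$. Then*
$$\inf_{\widehat N}\sup_g\mathbb E\Big|\widehat N-\int|g|\Big|\asymp n^{-s/(2s+d)}(\log n)^{-(s+d)/(2s+d)}.$$

This improves the rate $(n\log n)^{-s/(2s+d)}$ by the factor $(\log n)^{d/(2s+d)}$. Both propositions are proved in Appendix E.

**Limitations.** The gains over these benchmarks are logarithmic, and by the lower bounds they cannot be larger. The constants are not optimized, and we report no experiments. The estimates $\widehat\theta^{\widehat h}$ are explicit and already attain the optimal APO rate. The final step (3) is a finite search, for which we claim no efficient algorithm.

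## Appendix A. Proof of Lemma 1

**The sharp bound.** Put $g_\Lambda(a)=\min\{\Lambda a,\,1-(1-a)/\Lambda\}$ for $a\in\mathbb R$. Every feasible $\lambda$ gives $(y,1]$ mass at most $g_\Lambda(S_P(y))$. Equality holds for all $y$ if $\lambda$ equals $\Lambda$ above the $\Lambda/(1+\Lambda)$ quantile, equals $1/\Lambda$ below it, and is chosen at the quantile to have total mass one. Hence
$$\overline\mu^\sharp_\Lambda(P)=\int_0^1g_\Lambda(S_P(y))\,dy .$$
The function $g_\Lambda(a)$ is $\Lambda$-Lipschitz in $a$, and it is 1-Lipschitz in $\Lambda$ for $a\in[0,1]$. This gives part 1. Part 2 holds with no remainder for $\phi_y=\mathbf 1\{\cdot>y\}$ and $H_y(a)=g_\Lambda(S_R(y)+a)$.

**The bound of [1].** Let $\ell_z(y)=y-z+(\Gamma-1)(y-z)_+$ and $\psi_P(z)=P\ell_z$. Since $\psi_P(z)=\sup_\omega\int(y-z)\omega\,dP$, the bound $\overline\mu_\Lambda(P)$ is the zero of $\psi_P$. Almost everywhere,
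$$\psi_P'(z)=-1-(\Gamma-1)S_P(z)\le-1 .$$
Thus $\psi_P$ is a decreasing bijection of $\mathbb R$ with a 1-Lipschitz inverse. In particular, changing the mean term in $\psi_P$ moves the zero by at most the same amount.

The function $\ell_z$ is $\Gamma$-Lipschitz, so $|\psi_P-\psi_R|\le\Gamma W_1(P,R)$. On $[0,1]$, the function $\psi_P$ is also 1-Lipschitz in $\Gamma$. This gives part 1.

For part 2, put $z_0=\overline\mu_\Lambda(R)$, $z_1=\overline\mu_\Lambda(P)$, $e=\|S_P-S_R\|_\infty$ and $F=\psi_P-\psi_R$. Then $|z_1-z_0|\le\Gamma e$ and $|F'|\le\Gamma e$. Since $\psi_R(z_1)=-F(z_1)$,
$$|z_1-\psi_R^{-1}(-F(z_0))|\le|F(z_1)-F(z_0)|\le\Gamma^2e^2 .$$
For every $y$, take $\phi_y=(\ell_{z_0}-\ell_{z_0}(0))/\Gamma$ and $H_y(a)=\psi_R^{-1}(-\Gamma a)$. Then $F(z_0)=\Gamma(P\phi_y-R\phi_y)$. The test function vanishes at zero and has derivative in $[0,1]$, so it is a mixture of the required kind. ∎

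## Appendix B. Proof of Lemma 2 and of (2)

Write $z_{r,j}=\mathbb EZ_{r,j}$ for $j\le J$, and define $z_{r,J+1}=a-\sum_{j\le J}z_{r,j}$. Then $|z_{r,j}|\le2^{-j}$ for all $j\le J+1$, and each row sums to $a$. Expand $a^k=\prod_{r\le k}\sum_jz_{r,j}$. By independence, the terms with $|\mathbf j|=j_1+\dots+j_k\le J$ sum to $\mathbb EM_k$. Therefore
$$|a^k-\mathbb EM_k|\le\sum_{|\mathbf j|>J}2^{-|\mathbf j|}\le2^{-J/2}\Big(\sum_{j\ge0}2^{-j/2}\Big)^k\le2^{-4K}4^K=4^{-K}.$$
The sum (1) has $\binom{J+k}{k}\le2^{9K}$ terms. By independence, each has $L_q$ norm at most $A^K2^{\beta J}$. The triangle inequality completes the proof. ∎

The first inequality in (2) is Jackson's theorem for 1-Lipschitz functions on $[-1,1]$. The polynomial is therefore bounded by a constant on that interval, and so are its Chebyshev coefficients. The recurrence $T_{k+1}=2aT_k-T_{k-1}$ shows that the absolute monomial coefficients of $T_k$ sum to at most $3^k$. This gives the second inequality.

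## Appendix C. Proof of Proposition 1

We use the following consequence of the Marcinkiewicz–Zygmund inequality. For independent centered variables $\xi_i$ and $q\ge2$,
$$\Big\|\sum_i\xi_i\Big\|_q\le C_q\Big(\sum_i\|\xi_i\|_q^2\Big)^{1/2}.\tag{4}$$

The number of choices of $u$, $\Lambda$, $h$ and the bound is at most $n^{A_0}$ for a constant $A_0$. Put $\gamma=d/(4(2s_1+D))$. For large $n$, uniformly in $h\in\mathcal B$,
$$h^{d/2}\le n^{-\gamma},\qquad\sigma(h)^2+\sqrt{\log n/n}=o\big(\sigma(h)/\log n\big).\tag{5}$$
Fix $q=2(A_0+3)/\gamma$.

**Step 1: the design.** A local fit on a fold of size $N$ with bandwidth $b\le1/2$ is a weighted sum of the responses. Its weights $w_i$ vanish outside the window and reproduce polynomials of degree $\lfloor s_1\rfloor$.

Consider the Gram matrix of the monomials in $(U_i-u)/b$, normalized by $Nb^D$. Its expectation has eigenvalues bounded below, because the part of the window inside $[0,1]^D$ contains a cube of side $b$ with vertex $u$. Apply Bernstein's inequality to its entries. Outside an event of probability $Ce^{-Nb^D/C}$, its inverse is bounded and the window contains at most $CNb^D$ points. Then
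$$\sum_i|w_i|\le C,\qquad\sum_iw_i^2\le\frac C{Nb^D}.\tag{6}$$

Every fold has $N\ge n/(4\log n)$. Also $nh^D\ge n^{2s_0/(2s_0+D)}/C$ and $(h_J/h)^D\ge n^{-8c_0D/s_0}$. If $c_0$ is small, $Nh_J^D$ therefore exceeds a fixed positive power of $n$. So (6) holds for all the local fits used, except on an event whose probability is smaller than any power of $n$.

For each $h$, partition $\mathbb R^d$ into cubes of side $3h$. Let $\pi_I$ be the fraction of the $[X_i]$ in cube $I$. With the same kind of probability, Bernstein's inequality gives $\pi_I\le Ch^d$ for all $I$ and $h$.

From now on, condition on a design $U_1,\dots,U_n$ with these properties. If $\phi$ is a test function as in Lemma 1, then $u\mapsto P_u\phi$ lies in $\mathcal H^s(L)$. Taylor's theorem, polynomial reproduction and (6) show that, for admissible $h$ and bandwidth $h_j$,
$$\Big|\sum_iw_iP_{U_i}\phi-P_u\phi\Big|\le Ch_j^s\le C\sigma(h)2^{-j}.\tag{7}$$

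**Step 2: the pilot.** On fold $0$, let
$$V=\sup_y\Big|\sum_iw_i\big(\mathbf 1\{Y_i>y\}-S_{P_{U_i}}(y)\big)\Big|.$$
Symmetrize, order the $Y_i$, and apply Doob's inequality to the resulting partial sums. This gives $\mathbb EV\le4\|w\|_2$. The bounded differences inequality gives $\Pr(V>\mathbb EV+z)\le\exp(-2z^2/\|w\|_2^2)$. By (6), $V\le C\sigma(h)$ with probability at least $1-n^{-A_0-3}$.

Monotonizing and clipping do not increase the sup-norm distance to a survival function. We can therefore choose $C_0$, independently of $c_0$, so that the right side of (7) is at most $\varepsilon2^{-j}/4$ and, with probability at least $1-n^{-3}$,
$$\|S_{R_u^h}-S_{P_u}\|_\infty\le\varepsilon/4\tag{8}$$
for all grid points $u$ and all admissible $h$.

Condition also on outcomes in fold $0$ that satisfy (8). Write $\mathbb E'$ and $\|\cdot\|_q$ for conditional expectations and norms. The remaining outcomes are independent, and $R$, $H_y$, $\phi_y$ and $c_{y,k}$ are now fixed.

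**Step 3: one location.** Fix $u,\Lambda,y$ and put $a=(P_u\phi_y-R\phi_y)/\varepsilon$. By (8), $|a|\le1/4$. By (7) and the choice of $C_0$,
$$|\mathbb E'Z_{r,0}|\le\tfrac12,\qquad|\mathbb E'Z_{r,j}|\le\tfrac34\,2^{-j}\ \ (j\ge1),\qquad\Big|a-\sum_{j\le J}\mathbb E'Z_{r,j}\Big|\le\tfrac14\,2^{-J}.$$
By (4), (6) and $N\ge n/(4\log n)$, we have $\|Z_{r,j}\|_q\le A2^{jD/(2s_0)}$, where $A$ does not depend on $c_0$. Different rows use different folds, so Lemma 2 applies.

Combine Lemma 2 with (2) and Lemma 1, and integrate over $y$. We obtain
$$|\mathbb E'\widehat B^h_\Lambda(u)-B_\Lambda(P_u)|\le C\varepsilon\big(K^{-1}+(3/4)^K\big)+C\varepsilon^2,\tag{9}$$
$$\|\widehat B^h_\Lambda(u)-\mathbb E'\widehat B^h_\Lambda(u)\|_q\le\varepsilon e^{C_1K}.\tag{10}$$
The constant $C_1$ does not depend on $c_0$. Now fix $c_0$ small enough for Step 1 and for $C_1c_0\le\gamma/4$. By (5), the right side of (9) is at most $C\varepsilon/\log n$.

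**Step 4: averaging.** The variable $\widehat B^h_\Lambda(x,t)$ uses only outcomes with $\|X_i-x\|_\infty\le h$. Color the cubes of Step 1 with $2^d$ colors according to the parities of their coordinates. Distinct cubes of one color are at least $3h$ apart, so their contributions to $\widehat\theta^h$ are conditionally independent.

By (10), the centered contribution of cube $I$ has norm at most $\pi_I\varepsilon n^{\gamma/4}$. Applying (4) to each color gives
$$\|\widehat\theta^h-\mathbb E'\widehat\theta^h\|_q\le C\varepsilon n^{\gamma/4}\Big(\sum_I\pi_I^2\Big)^{1/2}\le C\varepsilon n^{\gamma/4}h^{d/2}\le C\varepsilon n^{-3\gamma/4}.$$
By Markov's inequality, for large $n$ the deviation exceeds $\varepsilon/\log n$ with probability at most $n^{-q\gamma/2}=n^{-A_0-3}$. Take a union bound over all choices.

Finally, Hoeffding's inequality and the rounding bound show that, with unconditional probability at least $1-n^{-3}$,
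$$\max\Big|\frac1n\sum_iB_\Lambda(P_{[X_i],t})-\theta(t,\Lambda)\Big|\le C\sqrt{\log n/n},\tag{11}$$
where the maximum runs over the grids and the four bounds. With (5) and (9), this gives $\max|\widehat\theta^h-\theta|\le C\varepsilon/\log n$. Inequality (8) controls the other part of the distance. The failure probabilities sum to less than $n^{-2}$ for large $n$. ∎

## Appendix D. Proof of Theorem 1

### D.1 Upper bounds

All errors are at most one, so we may assume that $n$ is large and work on the event of Proposition 1, including (11).

Let $h_*$ be the largest admissible bandwidth in $\mathcal B$. It is within a factor of two of $(\log n/n)^{1/(2s+D)}$, so $\sigma(h_*)\le C\Delta_n$. Every smaller bandwidth is admissible, and $\sigma$ is decreasing. Hence $h_*$ passes the test that defines $\widehat h$. It follows that $\widehat h\ge h_*$ and
$$\operatorname{dist}(E_{\widehat h},E_*)\le3C_*\sigma(h_*)\le C\Delta_n .$$

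Rounding quantiles gives a candidate $Q^\circ$ in (3) with $W_1(Q^\circ_u,P_u)\le2/n$ on the grid. By Lemma 1, (5) and (11), $\operatorname{dist}(E(Q^\circ),E_*)\le C\Delta_n$. Since $\widehat Q$ is a minimizer,
$$\operatorname{dist}(E(\widehat Q),E_*)\le2\operatorname{dist}(E_{\widehat h},E_*)+\operatorname{dist}(E(Q^\circ),E_*)\le C\Delta_n .$$
On the grids, the CAPO error is thus at most $C\Delta_n$ and the APO error is at most $C\Delta_n/\log n$. Lemma 1 extends both to all $u,t,\Lambda$ at a cost of $C/n$.

For every $u$, the distance $\|S_{\widehat Q_u^m}-S_{\widehat Q_u}\|_\infty$ is at most the Kolmogorov–Smirnov statistic of the shared uniform sample. That statistic has expectation at most $C/\sqrt m$. Lemma 1 now gives (a) and (b).

### D.2 Lower bounds

Constants here may also depend on the fixed $s$ and $\Lambda>1$.

**A family with a kink.** Let $|v|\le1/2$ and $p_v=(1+v)/(1+\kappa)$.

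For the sharp bound, take $\kappa=\Lambda$ and $R_v=\mathrm{Bernoulli}(p_v)$. Then $B_\Lambda(R_v)=g_\Lambda(p_v)$. Its slope in $v$ is $\Lambda/(1+\Lambda)$ for $v<0$ and $1/(\Lambda(1+\Lambda))$ for $v>0$.

For the bound of [1], take $\kappa=\Gamma$. Let $R_v$ be the equal mixture of a point mass at $1/2$ and $\mathrm{Bernoulli}(p_v)$. Then $\psi_{R_v}(1/2)=v/4$, and solving $\psi_{R_v}=0$ gives
$$B_\Lambda(R_v)=\frac12+\frac{v}{4+2(\Gamma-1)(p_v+\mathbf 1\{v<0\})}.$$

In both cases,
$$B_\Lambda(R_v)=B_\Lambda(R_0)+a_1v+a_2|v|+O(v^2),\qquad a_2\ne0,\quad a_1+a_2>0.\tag{12}$$
Moreover $dR_v/dR_0=1+v\zeta$, where $R_0\zeta=0$ and $|\zeta|\le1$.

**The submodel.** Let $U$ be uniform and $h=1/\lceil(n/\log n)^{1/(2s+D)}\rceil$. Divide $[0,1]^d$ into $M=h^{-d}$ cubes with centers $x_l$. Fix a smooth $\chi:\mathbb R^D\to[0,1]$ with compact support in $(-1/2,1/2)^D$ and $\chi(0)=1$. Put $\chi_l(u)=\chi((u-(x_l,t))/h)$.

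For $\mathbf v\in[-1,1]^M$ and $\delta=c_1h^s$, set
$$P_u=R_{\delta\sum_lv_l\chi_l(u)}.$$
Each $S_{R_v}(y)$ is affine in $v$, with slope at most one in absolute value. The bumps have disjoint supports. These distributions therefore belong to $\mathcal M_s$ when $c_1\le1/4$ is small enough. By (12), with $I_\chi=\int\chi(x,0)\,dx>0$,
$$\theta(t,\Lambda)=B_\Lambda(R_0)+\frac{\delta I_\chi}M\sum_l(a_1v_l+a_2|v_l|)+O(\delta^2).\tag{13}$$

**The APO.** We use Lemma 1 of [11], together with Bernstein's estimate for the best polynomial approximation of $|v|$. For each even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments of orders $1,\dots,k$ and with $\int|v|\,d(\nu_1-\nu_0)\ge c/k$.

Take $k=2\lceil5\log n\rceil$. Draw the $v_l$ independently, all from $\nu_0$ or all from $\nu_1$. The two means of the main term in (13) differ by at least $c\delta/\log n$. Its standard deviation is $O(\delta M^{-1/2})$. Both this and the remainder $O(\delta^2)$ are $o(\delta/\log n)$.

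Condition on the design, and let $N_l$ be the number of points in the support of $\chi_l$. Relative to $R_0^{\otimes N_l}$, their outcomes have likelihood
$$\prod_i(1+v_l\xi_i)=\sum_jv_l^j\,e_j(\xi),\qquad\xi_i=\delta\chi_l(U_i)\zeta(Y_i),$$
where $e_j$ is the $j$th elementary symmetric polynomial. Under $R_0^{\otimes N_l}$, the $e_j(\xi)$ are orthogonal and $\mathbb Ee_j^2\le\lambda_l^j/j!$, where $\lambda_l=N_l\delta^2$.

The terms with $j\le k$ agree under the two priors, and all other moments differ by at most two. The total variation distance between the two mixtures for this bump is therefore at most
$$\Big(\sum_{j>k}\frac{\lambda_l^j}{j!}\Big)^{1/2}\le2^{-k/2}e^{\lambda_l}.\tag{14}$$

The count $N_l$ is binomial, and $nh^D\delta^2\le c_1^2\log n$. Hence $\mathbb Ee^{\lambda_l}\le\exp(2nh^D\delta^2)\le n^2$. Given the design, the outcomes from different bumps are independent under each prior. The distance between the two laws of the full sample is thus at most $Mn^22^{-k/2}$, which tends to zero because $M\le Cn$.

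An estimator whose worst-case risk was a sufficiently small multiple of $\delta/\log n$ would, by Markov's inequality, distinguish the priors with both error probabilities below $1/4$. This is impossible. Since $\delta\asymp\Delta_n$, the first lower bound follows.

**The CAPO.** Let $\mathbf v$ range over the $M$ coordinate vectors. By (12), the resulting CAPO bounds are $c\delta$-separated in sup-norm. Each sample law has Kullback–Leibler divergence at most $nh^D\delta^2\le c_1^2\log n$ from the law with $\mathbf v=0$. Since $\log M\asymp\log n$, Fano's inequality gives the second lower bound when $c_1$ is small.

**Positive densities.** Let $V$ be an independent uniform variable. Replace $Y$ by $V$ with probability $1/n$, and by $(1-1/n)Y+V/n$ otherwise. The new laws have strictly positive densities. Their survival functions remain affine in $v$ with slope at most one in absolute value, so the submodel stays in $\mathcal M_s$. By Lemma 1, all bounds change by $O(1/n)$. The new data can be simulated from the old, so both lower bounds persist. ∎

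## Appendix E. Proofs for Section 5

**Proof of Proposition 2.** Use the Bernoulli submodel of Appendix D.2, now with $h=1/\lceil n^{1/(2s+D)}\rceil$ and independent uniform signs $v_l$. Then $nh^D\delta^2\le c_1^2$. Apply Pinsker's inequality twice, through the law with $v_l=0$. It shows that flipping one sign changes the sample law by at most $\sqrt2c_1\le1/2$ in total variation.

Clipping $z$ to $[0,1]$ does not increase $\Psi$. For $z\in[0,1]$,
$$\Psi(R_v,z)=\Lambda p_v-(1-\Lambda^{-1})vz .$$
Hence, at any $z$, the excesses of $\Psi(R_v,z)$ and $\Psi(R_{-v},z)$ over their minima sum to at least $(1-\Lambda^{-1})|v|$. At a point $x$ in cube $l$, the expected excess under the prior is therefore at least $\frac14(1-\Lambda^{-1})\delta\chi_l(x,t)$. Integrating over $x$ gives $\frac14(1-\Lambda^{-1})I_\chi\delta\asymp n^{-s/(2s+D)}$. ∎

**Proof of Proposition 3.** Take $D=d$, $s_0=s_1=s$ and $h=(\log n/n)^{1/(2s+d)}$.

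For the upper bound, combine the observation orthogonally with simulated white noises. This gives one copy with noise variance $2/n$ and $K$ further copies with noise variance $2K/n$, all independent. Use these copies as the folds.

Local least squares with respect to Lebesgue measure gives polynomial-reproducing kernels supported on the windows, with $\|w\|_1\le C$ and $\|w\|_2^2\le Cb^{-d}$. The local fits are Gaussian. They satisfy the bias bound (7) and have variance at most $C\sigma(h)^22^{jd/s}$. By Gaussian tail bounds, the pilot fit $\widetilde g$ is within $\varepsilon/4$ of $g$ on the grid, with probability at least $1-n^{-3}$.

At each grid point $x$, use the construction of Section 3.4 with $H_y(a)=|\widetilde g(x)+a|$ and $\widehat m_{r,-1}=\widetilde g(x)$. Average over the grid and clip to $[0,1]$. Fits on disjoint windows are independent, so Steps 3 and 4 of Appendix C apply. In place of (11), the grid average of $|g|$ differs from its integral by $O(1/n)$. The risk is $O(\Delta_n/\log n)$.

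For the lower bound, take $g=\delta\sum_lv_l\chi_l$, with the bandwidth and priors of Appendix D.2. Then $\int|g|=\delta I_\chi M^{-1}\sum_l|v_l|$. The sufficient statistics are independent $N(v_l\sqrt\lambda,1)$ variables, where $\lambda=n\delta^2\int\chi_l^2\le\log n$. The Hermite expansion of each likelihood ratio has orthogonal terms, and the coefficient of $v_l^j$ has squared norm $\lambda^j/j!$. Thus (14) holds, and the testing argument of Appendix D.2 gives the lower bound $c\Delta_n/\log n$. ∎
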